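# GC-Boost: Reducing Boosting Rounds by Adapting to the Whole Margin Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce Gaussian Centre Boosting (GC-Boost), a booster that tunes its regularization from the errors it observes. The training error bounds of AdaBoost and AR-Boost are governed by the smallest edge, whereas ours is governed by the whole margin distribution. Suppose that the weak learner does at least as well as an unknown vote with margins $\mu_1,\dots,\mu_n\in[\gamma,\frac12]$, and let $k$ solve $\sum_i e^{-k\mu_i^2}=k$. Then GC-Boost reaches zero training error in $O(k\log(1/\gamma))$ rounds. For every such margin vector, $\Omega(k)$ rounds are necessary, and a refined form of our bound is optimal up to a constant factor in the worst case. For evenly spread margins, $O(n^{2/3}\log n)$ rounds suffice, while every guarantee in terms of $n$ and the smallest edge is $\Omega(n)$. The analysis also covers nonzero target errors, outliers, target margins and multiclass data.

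## 1 Introduction

Boosting builds an accurate vote from inaccurate classifiers. Its basic guarantee is that of AdaBoost [2]: if every weak classifier has edge at least $\gamma$, the training error after $T$ rounds is at most $e^{-T\gamma^2/2}$. Saha *et al.* [1] proposed AR-Boost to soften AdaBoost's margin and weaken its demands on the weak learner, and their main theorem is a bound of the same kind. That theorem has two limitations: (1) it gives decay only when the edges exceed a threshold set by the regularization parameter, and (2) it charges every round at the smallest edge. A few examples close to the decision boundary can therefore make the guarantee very poor, however easy the other examples are.

We propose an approach in which difficult examples are paid for individually. The algorithm, *Gaussian Centre Boosting* (**GC-Boost**), maintains the set of example weightings on which no classifier found so far is useful. It trains the next classifier at a regularized centre of this set, and it weakens the regularization whenever the returned edge is small.

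We show that the number of rounds is determined, up to a logarithm, by a fixed point that involves all the margins. The algorithm does not need to know the margins or which examples are difficult. When all margins are equal, we recover the exponential rate of AdaBoost up to a constant factor in the exponent. When they are spread out, our bound can be polynomially or even exponentially smaller than *any* bound that depends only on the sample size and the smallest edge. Our measure of cost is the number of calls to the weak learner. We do not analyze running time, and our constants are large.

Section 2 discusses earlier work, and Section 3 presents the algorithm. Section 4 bounds its training error and margins, and Section 5 treats multiclass data. Section 6 proves lower bounds, and Section 7 concludes.

## 2 Background and Related Work

The training data are $(\mathbf x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{-1,1\}$. In round $t$ the booster chooses a probability vector $w^t$ and receives a classifier $h_t$ with values in $[-1,1]$. We write $u_{t,i}=y_ih_t(\mathbf x_i)$ and call $r_t=\langle w^t,u_t\rangle$ the *edge*. A binary classifier with weighted error $\varepsilon_t$ has $r_t=1-2\varepsilon_t$. A *vote* is a convex combination $f$ of classifiers, and its *margins* are the numbers $y_if(\mathbf x_i)$. Logarithms are natural, and $\log_+=\max(\log,0)$.

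AR-Boost has a parameter $\rho\ge1$. Put $\varrho=\frac{\rho-1}{\rho+1}$. In terms of edges, Theorem 1 of [1] states that if $r_t\ge\gamma>\varrho$ in every round, then

$$\mathsf e_{\mathsf{tr}}\le\exp\left(-\frac{T(\gamma^2-\varrho^2)}{2(1-\varrho^2)}\right).\tag{1}$$

This is strongest at $\rho=1$, where it gives zero error after $O(\gamma^{-2}\log n)$ rounds. Boost-by-majority [3], margin-maximizing boosting [5] and totally corrective boosting [6] have guarantees of the same order. Freund [3] and Klein and Young [7] proved matching lower bounds for large samples. Grønlund *et al.* [8] obtained smaller ensembles by sparsifying a vote after it has been trained. The centre-of-gravity method [9,10] needs $O(n\log(2/\gamma))$ calls, and Obozov and Gasnikov [11] studied convex minimization when dimension and accuracy vary together. Each of these bounds involves a single edge or accuracy parameter.

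The closest results that look beyond the smallest margin concern soft margins. Warmuth *et al.* [12] and Shalev-Shwartz and Singer [13] reach fewer than $m$ errors in $O(s_m^{-2}\log(2n/m))$ rounds, where $s_m$ is the best attainable average of the $m$ smallest margins. At $m=1$ this is again AdaBoost's bound. Mukherjee *et al.* [14] bounded AdaBoost's convergence without any weak learning assumption, with polynomial dependence on the norm of a reference solution. Fewer calls are possible under structural assumptions on the base class [15] or the concept class [16], which we do not make.

Our method borrows several ideas. The feasible set and the final linear program come from [6,12]. Our potential is a weighted form of the Wills functional of convex geometry [17], and Paes Leme and Schneider [18] used related intrinsic-volume potentials for contextual search. Our regularizer is the Gaussian isoperimetric profile, a relative of the root-logarithmic regularizers of Negrea *et al.* [19]. The cut estimate adapts Grünbaum's inequality [9].

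## 3 GC-Boost for Binary Classification

The user chooses an integer $m\in\{1,\dots,n\}$ and a margin $\theta\in(-1,1)$. The goal is a vote with fewer than $m$ margins at most $\theta$. Zero training error corresponds to $m=1$ and $\theta=0$. Let $U_m$ be the set of probability vectors with all entries at most $1/m$.

Let $N$ be a standard normal variable and $\varphi_0=(2\pi)^{-1/2}$. For $t\ge0$ and a *scale* $R\ge1$, put $a_R=\min(1,2R/m)$ and

$$\varphi(t)=\inf_{z\ge0}\{tz+\mathsf E(N-z)_+\},\qquad \varphi_R(t)=a_R\,\varphi(t/a_R),\qquad \Phi_R(v)=\sum_{i=1}^n\varphi_R(v_i).\tag{2}$$

The concave function $\Phi_R$ rewards weight vectors that are spread out. One example contributes at most $\varphi_0$ to it, no matter how heavy that example becomes.

For a nonempty compact convex set $K\subseteq U_m$ and $\xi\in\mathbb R^n$, define

$$V(\xi)=\min_{v\in RK}\Big\{\tfrac12\|\xi-v\|_2^2-\Phi_R(v)\Big\},\qquad W(K,R)=(2\pi)^{-n/2}\int e^{-V(\xi)}\,d\xi,\tag{3}$$

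and set $W(\emptyset,R)=0$. Let $v(\xi)$ be the unique minimizer in (3). The *centre* and the *spread* of $K$ are

$$c(K,R)=\frac1R\,\mathsf E\,v(\xi)\in K,\qquad S(K,R)=\max_{v\in RK}\Phi_R(v),$$

where $\xi$ has density proportional to $e^{-V}$.

**Algorithm 1.** GC-Boost for Binary Classification

> **input:** $m$, $\theta$
> $K_0=U_m$, $R=1$
> **for** $t=1,2,\dots$ **do**
> &emsp; $w^t=c(K_{t-1},R)$, $\ S_t=S(K_{t-1},R)$, $\ g_t=10\sqrt{S_t}/R$
> &emsp; $h_t=\mathsf{WeakLearner}(w^t)$, $\ r_t=\langle w^t,u_t\rangle$
> &emsp; $K_t=\{w\in K_{t-1}:\langle w,u_t\rangle\le\theta\}$
> &emsp; **if** $K_t=\emptyset$ **then** $T=t$; **break**
> &emsp; **if** $r_t-\theta<g_t$ **then** $R=2R$ &emsp; {weaken the regularization}
> **end for**
> **output:** the vote $f=\sum_{t\le T}\alpha_th_t$ that maximizes $\min_{w\in U_m}\sum_t\alpha_t\langle w,u_t\rangle$

### 3.1 A Graded Weak Learning Assumption

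We replace the usual uniform bound on the edges by the following condition. There is a vector $\nu\in[\gamma,2]^n$ with $\gamma>0$, unknown to the booster, such that

$$r_t-\theta\ \ge\ \langle w^t,\nu\rangle\qquad\text{in every round}.\tag{4}$$

For $\theta=0$ and constant $\nu$, this is the standard assumption. For $\theta=-\varrho$, the left side is twice the goodness used in [1], and errors above $\frac12$ are allowed.

Condition (4) is often automatic. Suppose that some vote over the base class has positive margins $\mu_1,\dots,\mu_n$. Its components have average edge $\langle w,\mu\rangle$ under any $w$. A weak learner that minimizes the weighted error therefore satisfies (4) with $\theta=0$ and $\nu=\mu$, for all such votes at once.

For $g\ge0$, let $k(g)$ be the unique positive solution of

$$\sum_{i=1}^n\exp\big(-k\max(\nu_i,g)^2\big)=k+\frac m8.\tag{5}$$

The function $k(g)$ is nonincreasing, and $k(\gamma)=k(0)$. Any $k$ for which the left side is at most the right side is an upper bound on $k(g)$.

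To interpret (5), recall the sampling argument of Schapire *et al.* [4]. A majority of $2k$ random components of the reference vote makes at most $\sum_ie^{-k\mu_i^2}$ errors in expectation. Thus $k(0)$ is roughly the ensemble size at which this bound drops to the number of classifiers plus the number of errors allowed.

### 3.2 When Does the Graded Assumption Help?

We will show that $O(k(0)\log(4/\gamma))$ rounds suffice. Table 1 gives three examples with $m=1$ and $\theta=0$. In the first two rows, the left side of (5) has order $n/\sqrt k$ and $n/k$, respectively, near the solution. In the third row, $k(0)=\Theta(\log n)$. Both columns of lower bounds follow from Theorem 3.

**Table 1.** Rounds needed for zero training error

| Margins $\nu_i$ | Bound (1) at best | Cutting planes | Any bound in $n,\gamma$ only | GC-Boost | Any booster, these margins |
|---|---|---|---|---|---|
| $i/(2n)$ | $O(n^2\log n)$ | $O(n\log n)$ | $\Omega(n)$ | $O(n^{2/3}\log n)$ | $\Omega(n^{2/3})$ |
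| $\frac12\sqrt{i/n}$ | $O(n\log n)$ | $O(n\log n)$ | $\Omega(n)$ | $O(\sqrt n\log n)$ | $\Omega(\sqrt n)$ |
| $\frac1n$ for $\lceil\log n\rceil$ examples, else $\frac12$ | $O(n^2\log n)$ | $O(n\log n)$ | $\Omega(n)$ | $O(\log^2n)$ | $\Omega(\log n)$ |

## 4 Analysis of GC-Boost

We first bound the number of rounds under (4), and then turn to outliers and margins.

### 4.1 Training Error

In the next two lemmas, $K\subseteq U_m$ is nonempty, compact and convex, $R\ge1$, $S=S(K,R)$ and $c=c(K,R)$. Both $S$ and $W$ can only decrease when $K$ shrinks.

**Lemma 1.**

1. *$\varphi_R(t)\le tz+a_R\varphi_0e^{-z^2/2}$ for all $t,z\ge0$.*
2. *$S\ge a_Rm\varphi_0\ge\varphi_0$, and $S(K,2R)\le2S$.*
3. *$W(K,R)\ge1$, and $\log W(U_m,1)\le S(U_m,1)+\log(n/m)+\frac12$.*

**Lemma 2.**

1. *The centre is spread out: $\Phi_R(Rc)\ge S/4$.*
2. *If $u\in[-1,1]^n$ and $R(\langle c,u\rangle-\theta)\ge10\sqrt S$, then $K'=\{w\in K:\langle w,u\rangle\le\theta\}$ satisfies $W(K',R)\le e^{-1/4}W(K,R)$.*
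3. *$W(K,2R)\le e^{7S}W(K,R)$.*

The proofs are in Appendices A and B. Our main result follows from these lemmas.

**Theorem 1.** *Under (4), GC-Boost stops after*

$$T\le C\sum_{j=0}^\infty k(2^j\gamma)\tag{6}$$

*rounds, where $C$ is an absolute constant, and fewer than $m$ examples have $y_if(\mathbf x_i)\le\theta$. In particular, for every $k>0$ with $\sum_ie^{-k\nu_i^2}\le k+m/8$,*

$$T=O\left(k\Big(1+\log_+\frac{\Lambda}{k\gamma^2}\Big)\right),\qquad\Lambda=4+\log_+\frac n{k+m/8}.\tag{7}$$

*Proof.* Suppose that the algorithm stops. Then $\max_t\langle w,u_t\rangle>\theta$ for every $w\in U_m$. By compactness and the minimax theorem, the output satisfies $\sum_iw_iy_if(\mathbf x_i)>\theta$ for every $w\in U_m$. Taking $w$ uniform on $m$ examples shows that fewer than $m$ margins are at most $\theta$.

Now suppose that $T'\ge1$ rounds are completed without stopping. Call a round *shallow* if it doubles $R$, and *deep* otherwise. Let $\Sigma$ be the sum of $S_t$ over the shallow rounds. The first round is shallow, because $r_1-\theta\le2<10\sqrt{\varphi_0}$.

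By Lemma 2, a deep round lowers $\log W$ by at least $\frac14$, and a shallow round raises it by at most $7S_t$. By Lemma 1, $\log W$ starts at no more than $\Sigma+\log(n/m)+\frac12$ and stays nonnegative. There are at most $\Sigma/\varphi_0\le3\Sigma$ shallow rounds. Hence

$$T'\le35\,\Sigma+4\log(n/m)+2.\tag{8}$$

Consider a shallow round $t$, and let $R$ be the scale before doubling. By (4), $\gamma\le\langle w^t,\nu\rangle<g_t$. With $\nu_i'=\max(\nu_i,g_t)$, this gives

$$\langle Rw^t,\nu'\rangle\le2Rg_t=20\sqrt{S_t}.$$

Put $\kappa=k(g_t)$. Apply Lemma 2(1), and then Lemma 1(1) with $z=\sqrt{2\kappa}\,\nu_i'$ in coordinate $i$. By (5) and Lemma 1(2),

$$\frac{S_t}4\le\Phi_R(Rw^t)\le20\sqrt{2\kappa S_t}+a_R\varphi_0\Big(\kappa+\frac m8\Big)\le20\sqrt{2\kappa S_t}+\varphi_0\kappa+\frac{S_t}8.$$

Solving this quadratic inequality gives $S_t\le6\cdot10^4\,k(g_t)$.

From one shallow round to the next, $R$ doubles and the spread at most doubles. So $g_t$ falls by a factor of at least $\sqrt2$, and each interval $[2^j\gamma,2^{j+1}\gamma)$ contains $g_t$ for at most two shallow rounds. Therefore

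$$\Sigma\le12\cdot10^4\sum_{j\ge0}k(2^j\gamma).$$

Since $\nu_i\le2$, equation (5) gives $ne^{-4k(0)}\le k(0)+m/8$. It follows that $k(0)\ge\frac18$ and $\log(n/m)\le5k(0)$. Substituting into (8) and adding the final round proves (6).

For (7), let $g_*=\sqrt{\Lambda/k}$. If $s=g/g_*\ge1$, then

$$ne^{-(k/s)g^2}=ne^{-s\Lambda}\le(k+m/8)e^{-s}\le k/s+m/8.$$

Thus $k(g)\le k\min(1,g_*/g)$ for every $g>0$. Summing over $g=2^j\gamma$ gives (7). □

Two special cases are useful. For $k=k(0)$ we have $\Lambda\le4+4k\le36k$, so

$$T=O\big(k(0)\log(4/\gamma)\big).$$

For any $\nu$ we also have $k(g)\le g^{-2}\log(8n/m)$, so (6) gives $T=O(\gamma^{-2}\log(8n/m))$. Up to constants, this is the rate (1) at its best value $\rho=1$, and it holds for every positive edge.

### 4.2 Outliers, Margins and Generalization Error

The reference vote may misclassify some examples. Order its margins as $\mu_{(1)}\le\dots\le\mu_{(n)}$, and let $s_m=\frac1m\sum_{i\le m}\mu_{(i)}$ be its soft margin.

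**Theorem 2.** *Let $\mu\in[-1,1]^n$ satisfy $s_m>\theta$, and suppose that $r_t\ge\langle w^t,\mu\rangle$ in every round. Then the conclusions of Theorem 1 hold with*

$$\gamma=s_m-\theta,\qquad\nu_i=\gamma+(\mu_i-\mu_{(m)})_+.$$

*Proof.* For $w\in U_m$,

$$\langle w,\mu\rangle\ge\mu_{(m)}+\sum_iw_i(\mu_i-\mu_{(m)})_+-\frac1m\sum_i(\mu_{(m)}-\mu_i)_+=\theta+\langle w,\nu\rangle.$$

Every $w^t$ lies in $U_m$, and $\nu_i\le1-\theta\le2$. Hence (4) holds. □

Discarding the second term of $\nu_i$ recovers the order of the soft-margin bounds in [12,13]. Keeping it can give more.

For example, take $\mu_i=i/(2n)$, $\theta=0$ and $m=\epsilon n$. Then $\nu_i\ge\max(i,m)/(4n)$, so the left side of (5) is at most $n\sqrt{8\pi/k}\,e^{-kg^2/2}$. This gives $k(g)\le32/(\epsilon g)$ for $g\ge\epsilon/4$. Training error $\epsilon$ is therefore reached in $O(\epsilon^{-2})$ rounds, where the soft-margin bound is $O(\epsilon^{-2}\log(1/\epsilon))$.

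For $\theta>0$, the output is a vote whose empirical margin error at $\theta$ is below $m/n$. The margin-based generalization bound of Schapire *et al.* [4], which [1] applies to AR-Boost, applies to it directly.

## 5 GC-Boost for Multiclass Classification

For multiclass labels $y_i$ and classifiers $H_t$, set $u_{t,i}=1$ if $H_t(\mathbf x_i)=y_i$, and $u_{t,i}=-1$ otherwise. Algorithm 1 and its analysis use only these vectors, so Theorems 1 and 2 hold with no dependence on the number of classes.

Take $\theta=\frac{1-L}{1+L}$ for an integer $L\ge1$. This permits weak errors up to, but not including, $\frac L{L+1}$. On all but fewer than $m$ examples, the true label then receives more than a $\frac1{L+1}$ share of the vote, and at most $L$ labels can do so. For $L=1$ the plurality label is correct. For larger $L$ we obtain a list of at most $L$ labels that contains the true one. This passage from vote shares to lists follows Brukhim *et al.* [20].

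## 6 Lower Bounds

In this section $\theta=0$ and the points $\mathbf x_i$ are distinct, so every $u\in[-1,1]^n$ comes from a classifier. A booster is any deterministic rule that chooses weights from past answers and outputs a vote of those answers. We use random weak classifiers as in [3,7], a sign-counting argument in the manner of Cover [21], and a resisting oracle as in [10]. The next lemma is proved in Appendix C.

**Lemma 3.**

1. *Let $u$ have independent $\pm1$ entries with means in $[0,\frac12]\cup\{1\}$. Then $\Pr[\langle w,u\rangle\ge\langle w,\mathsf Eu\rangle]\ge\frac1{12}$ for every $w$.*
2. *Let a row consist of $\tau$ independent $\pm1$ entries with mean $\beta\in[0,\frac12]$, and let $0<p\le\frac12e^{-2\tau\beta^2}$. There is a randomized rule that keeps the row with overall probability $p$, such that the law of a kept row is symmetric under negation.*
3. *Let $z_1,\dots,z_M\in\mathbb R^T$ be independent and symmetric, with $M\ge200T$. With probability at least $1-e^{-12T}$, every $\alpha\in\mathbb R^T$ has $\langle\alpha,z_i\rangle\le0$ for more than $M/4$ indices.*

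The first lower bound applies to each margin vector separately.

**Theorem 3.** *Let $\nu\in(0,\frac12]^n$, $T\ge1$ and $Q=\sum_ie^{-2T\nu_i^2}\ge800T$. For every booster, even one that knows $\nu$, there are $T$ binary answers satisfying (4) such that every vote of them has more than $Q/16$ nonpositive margins.*

*Proof.* Draw all $u_{t,i}\in\{-1,1\}$ independently with mean $\nu_i$, and let the booster act arbitrarily after an invalid answer. By Lemma 3(1), all $T$ answers satisfy (4) with probability at least $12^{-T}$.

Keep the row of example $i$ with probability $\frac12e^{-2T\nu_i^2}$, using Lemma 3(2). By Chernoff's bound, at least $Q/4\ge200T$ rows are kept, except with probability $e^{-Q/16}\le e^{-50T}$. Given the set of kept examples, their rows are independent and symmetric, so Lemma 3(3) applies. Since $e^{-50T}+e^{-12T}<12^{-T}$, some outcome has all the required properties. □

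If $T\le k(0)/800$, then $Q\ge k(0)+m/8\ge800T$. So $\Omega(k(0))$ rounds are needed to get below $m/128$ errors. With $m=1$, Theorem 1 is thus optimal up to a factor $O(\log(1/\gamma))$ for *every* $\nu\in[\gamma,\frac12]^n$.

For the constant vector $\nu_i=\gamma$ and $m=1$, equation (5) gives $k(0)\ge\min(n/5,\gamma^{-2})$. Hence every zero-error guarantee that uses only $n$ and the smallest edge is $\Omega(\min(n,\gamma^{-2}))$.

The second lower bound shows that the logarithm in (7) has the right form when $m=1$.

**Theorem 4.** *Let $C_0\log(2n)\le k\le n$ for a large absolute constant $C_0$. Let $\Lambda=4+\log(n/k)$ and $0<\gamma\le\sqrt{\Lambda/k}$. For every booster there are a vector $\nu\in[\gamma,1]^n$ with $\sum_ie^{-k\nu_i^2}\le k$ and $[-1,1]$-valued answers satisfying (4), such that reaching zero training error takes*

$$\Omega\left(k\Big(1+\log\frac\Lambda{k\gamma^2}\Big)\right)$$

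*rounds.*

*Proof.* We give two adversaries. The choice of $C_0$ ensures that $k\ge\max(8\Lambda,10^5)$.

*First adversary.* Put $J=1+\lfloor\log_2(\Lambda/\max(\sqrt\Lambda,k\gamma^2))\rfloor$ and

$$\Lambda_j=2^{1-j}\Lambda,\qquad n_j=ke^{\Lambda_j-4},\qquad\beta_j=\sqrt{2\Lambda_j/k},\qquad\tau=\lfloor10^{-5}k\rfloor,\qquad T=J\tau.$$

Then $n_1=n$, and $\gamma\le\beta_j\le\frac12$ for $j\le J$. Also $\Lambda_J\ge\sqrt\Lambda\ge\max(2,J)$, so $n_{J+1}\ge ke^{-4}J/2\ge800T$.

There are $J$ phases of $\tau$ rounds each. Let $A_1$ be the whole sample. In phase $j$, examples in $A_j$ receive independent $\pm1$ entries with mean $\beta_j$, and all other examples receive $+1$. Afterwards, form $A_{j+1}$ by applying Lemma 3(2) to the entries of this phase, for each example in $A_j$, with $p=e^{-\Lambda_j/2}$. This is allowed because $\Lambda_j\ge2$ implies $e^{-\Lambda_j/2}\le\frac12e^{-4\tau\Lambda_j/k}$. Finally, set $\nu_i=\beta_j$ for the largest $j\le J$ with $i\in A_j$.

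Every entry for example $i$ was drawn with mean at least $\nu_i$. By Lemma 3(1), condition (4) therefore holds throughout with probability at least $12^{-T}$.

The examples evolve independently, and $\mathsf E|A_j|=n_j$. By Chernoff's bound, except with probability $(J+1)e^{-100T}$, we have $|A_j|\le2n_j$ for all $j\le J$ and $|A_{J+1}|\ge400T$. In that case

$$\sum_ie^{-k\nu_i^2}\le\sum_{j\le J}2n_je^{-2\Lambda_j}=2k\sum_{j\le J}e^{-\Lambda_j-4}\le k.$$

Given $A_{J+1}$, the full rows of its examples are independent and symmetric, so Lemma 3(3) applies. Since $(J+1)e^{-100T}+e^{-12T}<12^{-T}$, some valid outcome admits no vote with zero error. This gives the lower bound

$$J\tau=\Omega\left(k\Big(1+\log\frac{\Lambda}{\max(1,k\gamma^2)}\Big)\right).$$

*Second adversary.* It remains to prove a bound of $\Omega(k\log\frac1{k\gamma^2})$ when $k\gamma^2$ is below a small constant. Let $d\in(k/8,k/4]$ be a power of two. Give $2d$ examples the value $\nu_i=\gamma$. Give the others $\nu_i=1$, and always answer $+1$ on them. Then $\sum_ie^{-k\nu_i^2}\le k/2+ne^{-k}\le k$.

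Let $B$ be a $d\times d$ Hadamard matrix with rows $B_l$, and put $b_l=(B_l,-B_l)$. For $z\in[0,d^{-1/2}]^d$, the vector $q=B^{\mathsf T}z/d$ has $\|q\|_1\le\sqrt d\,\|q\|_2\le1$. Writing $q$ as a difference of two nonnegative vectors with total mass one gives a distribution $w^z$ on the $2d$ examples with $\langle w^z,b_l\rangle=z_l$ for all $l$.

The adversary keeps an interval for each $z_l$, initially $[0,d^{-1/2}]$. It selects an interval of length at least $16\gamma$, with midpoint $\zeta$, and answers

$$u=\gamma\mathbf 1+\sigma(b_l-\zeta\mathbf 1)/4$$

on the $2d$ examples. These values lie in $[-1,1]$, and one of the signs $\sigma=\pm1$ makes (4) hold. The adversary retains the part of the interval where $\sigma(z_l-\zeta)\le-4\gamma$, which is at least a quarter of it.

This can continue for $d\lfloor\log_4(1/(16\gamma\sqrt d))\rfloor$ rounds. Any surviving $z$ has $\langle w^z,u_t\rangle\le0$ for all answers so far, so no vote of them has only positive margins. □

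## 7 Conclusion

We presented GC-Boost, whose training error guarantee depends on the whole margin distribution of an unknown reference vote. Up to constants, the guarantee contains the exponential rates of AdaBoost and AR-Boost and the soft-margin rates. For spread-out margins it can be far smaller than any bound based on the smallest edge. For zero training error, it is optimal up to a logarithm for each margin vector in $(0,\frac12]^n$, and up to a constant in the worst case over the classes of Theorem 4. Closing the logarithmic gap for individual margin vectors and finding a practical way to compute the centre remain open.

## Appendix

### A Proof of Lemma 1

The function $\varphi$ is concave, nondecreasing and continuous, with $\varphi(0)=0$. We have

$$\mathsf E(N-z)_+=\varphi_0e^{-z^2/2}-z\Pr[N>z],$$

which gives part 1.

For $0<t<\frac12$, the infimum in (2) is attained where $\Pr[N>z]=t$. There $\varphi(t)=\varphi_0e^{-z^2/2}$, $\varphi'(t)=z$ and $\varphi''(t)=-1/\varphi(t)$. For $t\ge\frac12$, it is attained at $z=0$ and $\varphi(t)=\varphi_0$. In particular, $\varphi$ is continuously differentiable on $(0,\infty)$.

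The entries of any $v\in RK$ lie in $[0,R/m]$ and sum to $R$. By concavity, $\Phi_R(v)\ge m\varphi_R(R/m)=a_Rm\varphi_0$, and $a_Rm=\min(m,2R)\ge1$. The map $a\mapsto a\varphi(t/a)$ is nondecreasing and $a_{2R}\le2a_R$, so $\varphi_{2R}(2t)\le2\varphi_R(t)$. This proves part 2.

Fixing one point $v\in RK$ in (3) and using $\Phi_R\ge0$ gives $W\ge1$. For a standard normal vector $Z$, convexity of the exponential gives

$$W(U_m,1)\le e^{S(U_m,1)}\,\mathsf E\max_{v\in U_m}e^{\langle v,Z\rangle}\le e^{S(U_m,1)}\,\frac1m\sum_i\mathsf Ee^{Z_i}=\frac nm\,e^{S(U_m,1)+1/2}.\qquad\square$$

### B Proof of Lemma 2

We use two standard results.

- The map $v(\xi)$ is the proximal map of the closed convex function that equals $-\Phi_R$ on $RK$ and $+\infty$ elsewhere. By [22], $V$ is continuously differentiable with $\nabla V=\xi-v(\xi)$, and $v$ is the 1-Lipschitz gradient of a convex function. Its Jacobian $Dv$ thus exists almost everywhere, and is symmetric with eigenvalues in $[0,1]$.
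- Integrating a log-concave function over some of its variables gives a log-concave function of the others [23].

**Curvature.** On $(0,R/m)$, apart from at most one point,

$$1-\varphi_R''(t)\ge\frac1{3\varphi_R(t)}.$$

Indeed, $-\varphi_R''=1/\varphi_R$ for $t<a_R/2$. The case $t>a_R/2$ arises only when $a_R=1$, and then $3\varphi_R(t)=3\varphi_0>1$.

Let $F_\xi$ be the objective in (3), let $v=v(\xi)$, and let $v'\in RK$. Along the segment from $v$ to $v'$, the function $F_\xi$ is smallest at $v$ and is strongly convex by the bound above. Therefore

$$F_\xi(v')-F_\xi(v)\ \ge\sum_{i:\,v_i'\ne v_i}\frac{(v_i'-v_i)^2}{6\,\varphi_R(\max(v_i,v_i'))}\ \ge\ \frac{\|v'-v\|_1^2}{12S}.\tag{9}$$

The second step uses Cauchy–Schwarz and $\sum_i\varphi_R(\max(v_i,v_i'))\le2S$.

Now take $v'=v(\xi+se_i)$ with $s>0$. Adding the first inequality of (9) at $\xi$ and at $\xi+se_i$ gives

$$(v_i'-v_i)^2\le3s\,(v_i'-v_i)\,\varphi_R(\max(v_i,v_i')).$$

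Letting $s\to0$ and summing over $i$ yields, almost everywhere,

$$\operatorname{tr}Dv(\xi)\le3\,\Phi_R(v(\xi)).\tag{10}$$

**Part 1.** Let $v^\circ\in RK$ satisfy $\Phi_R(v^\circ)=S$. The optimality condition for $v(\xi)$ gives

$$S\le\Phi_R(v(\xi))+\langle\nabla V(\xi),\,v(\xi)-v^\circ\rangle.$$

Take expectations under the density proportional to $e^{-V}$. This density has Gaussian tails, and $v-v^\circ$ is bounded and Lipschitz. Integration by parts therefore shows that the last term has mean $\mathsf E\operatorname{tr}Dv$. By (10) and concavity,

$$S\le4\,\mathsf E\,\Phi_R(v(\xi))\le4\,\Phi_R(Rc).$$

**Part 2.** Put $X=\langle v(\xi),u\rangle-R\theta$ and $\delta=\mathsf EX\ge10\sqrt S$. Define

$$M(s)=\frac{W\big(\{w\in K:R(\langle w,u\rangle-\theta)\ge s\},\,R\big)}{W(K,R)}.$$

The constrained minimum that defines the numerator is jointly convex in $(\xi,s)$, so $M$ is log-concave. It is also nonincreasing, and it equals 1 for all sufficiently negative $s$. The new constraint does not change the minimum when $X\ge s$. Otherwise it forces $\|v'-v(\xi)\|_1\ge s-X$. By (9),

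$$\Pr[X\ge s]\le M(s)\le\mathsf E\,e^{-(s-X)_+^2/(12S)}.\tag{11}$$

We claim that $M(s)\ge1/e$ for every $s<\delta$. Since $\Pr[X>s]>0$, the function $M$ is positive near $s$. By log-concavity, there is $\lambda\ge0$ with $M(s')\le M(s)e^{-\lambda(s'-s)}$ for all $s'$. If $\lambda=0$, then $M(s)=1$. If $\lambda>0$, put $s_0=s+\lambda^{-1}\log M(s)$. Then $\Pr[X\ge s']\le e^{-\lambda(s'-s_0)}$ for all $s'$, and so

$$s<\mathsf EX\le s_0+\frac1\lambda=s+\frac{1+\log M(s)}\lambda.$$

This proves the claim. Letting $s\uparrow\delta$ in (11) gives $\mathsf E\,e^{-(\delta-X)_+^2/(12S)}\ge1/e$.

Inequality (9) also gives $W(K',R)/W(K,R)\le\mathsf E\,e^{-X_+^2/(12S)}$. At least one of $X$ and $\delta-X$ is $\delta/2$ or more, so

$$e^{-X_+^2/(12S)}+e^{-(\delta-X)_+^2/(12S)}\le1+e^{-\delta^2/(48S)}\le1+e^{-2}.$$

Hence $W(K',R)/W(K,R)\le1+e^{-2}-e^{-1}<e^{-1/4}$.

**Part 3.** Let $\tilde V$, $\tilde v$ and $\tilde S\le2S$ denote the objects at scale $2R$. The map $G(\xi)=\xi-\tilde v(\xi)/2$ is Lipschitz and injective. Since $\tilde v(\xi)/2\in RK$ and $\Phi_R\ge0$,

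$$V(G(\xi))\le\tfrac12\|\xi-\tilde v(\xi)\|_2^2\le\tilde V(\xi)+\tilde S.$$

For $0\le\lambda\le1$ we have $1-\lambda/2\ge2^{-\lambda}$. Together with (10), this gives $\det DG\ge2^{-3\tilde S}$ almost everywhere. By a change of variables,

$$\int e^{-V}\ge\int e^{-V(G(\xi))}\det DG(\xi)\,d\xi\ge e^{-(1+3\log2)\tilde S}\int e^{-\tilde V}.$$

Finally, $(1+3\log2)\tilde S\le7S$. □

### C Proof of Lemma 3

**Part 1.** Let $Y=\langle w,u-\mathsf Eu\rangle$ and $\sigma^2=\mathsf EY^2$. The case $\sigma=0$ is trivial. A $\pm1$ variable with mean $\beta\in[0,\frac12]$ has kurtosis $(1+3\beta^2)/(1-\beta^2)\le3$, so $\mathsf EY^4\le3\sigma^4$. Hölder's inequality gives $\mathsf E|Y|\ge\sigma/\sqrt3$. Since $Y$ is centred,

$$\frac{\sigma}{2\sqrt3}\le\mathsf EY_+\le\sigma\Pr[Y>0]^{1/2},$$

and the claim follows.

**Part 2.** Let $P$ be the law of the row. Keep a row $z$ with probability $\min(1,P(-z)/P(z))$. The kept mass $\min(P(z),P(-z))$ is symmetric. By Cauchy–Schwarz, its total is at least

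$$\frac12\Big(\sum_z\sqrt{P(z)P(-z)}\Big)^2=\frac12(1-\beta^2)^\tau\ge\frac12e^{-2\tau\beta^2}.$$

An independent coin lowers this probability to exactly $p$.

**Part 3.** Multiplying the $z_i$ by independent uniform signs $\sigma_i$ leaves their joint law unchanged. Condition on the $z_i$. Homogeneous halfspaces in $\mathbb R^T$ have VC dimension $T$, so by Sauer's lemma there are at most $(eM/T)^T\le e^{M/16}$ sets of the form $I=\{i:\langle\alpha,z_i\rangle>0\}$.

We have $\langle\alpha,\sigma_iz_i\rangle\le0$ whenever $i\in I$ and $\sigma_i=-1$, and whenever $i\notin I$ and $\sigma_i=1$. For fixed $I$, the number of such indices is binomial with parameters $M$ and $\frac12$. By Hoeffding's inequality, it is at most $M/4$ with probability at most $e^{-M/8}$. A union bound gives failure probability at most $e^{-M/16}\le e^{-12T}$. □
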